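# A sharp error threshold for Hebbian synapses with weight-dependent plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the averaged Oja–Adams learning rule with nearest-neighbor error rate $E<1/2$. The learning rate of each synapse is a smooth positive function $h$ of its weight, with $\rho=\sup h/\inf h<\infty$. If $E\le 2\sqrt\rho/(1+\sqrt\rho)^2$, the weights converge for every network size and every positive definite input correlation matrix. Above this value, every sufficiently large network has an open set of such matrices for which no equilibrium is stable and almost no solution converges. Moreover, any smooth flow without rest points on a closed manifold then appears, to any given $C^1$ accuracy, on an attracting invariant manifold of a sufficiently large network.

## 1. Introduction

A neuron learns by adjusting the weights of its connections. In Hebbian models each adjustment is proportional to the product of the activities on the two sides of a synapse. Oja [18] added a forgetting term that keeps the weights bounded, and showed that the neuron then finds the principal component of its inputs.

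Adjustments at real synapses are not perfectly specific. Adams [2] compared this inaccuracy with genetic mutation, a comparison that suggests a critical error rate beyond which learning fails. Botelho and Jamison [6] analyzed a version of Oja's rule in which a fraction $E$ of each Hebbian update goes to the two neighboring synapses. They took up Adams' question of whether the weights stabilize, and how the outcome depends on the parameters. When the error matrix $T$ is positive definite, the stable weights are leading eigenvectors of $TC$, where $C$ is the input correlation matrix.

Rădulescu, Cox and Adams [20] studied how this eigenvector degrades with $E$ and found no true error catastrophe at finite network size. For special inputs the leading eigenvector can change abruptly [19], but the weights still settle. Bifurcations caused by crosstalk occur in nonlinear rules [9], and oscillations were observed numerically in networks for independent component analysis [7].

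The analyses in [6,19,20] give every connection the same learning rate. Experiments indicate that plasticity depends on the current strength of a synapse [5,16], and the assumption is discussed in [20, Section 3.2]. In this paper we multiply the update of the weight $\omega_i$ by a positive factor $h(\omega_i)$. This moves none of the equilibria, and in the absence of crosstalk it does not prevent convergence. With crosstalk, and for $E<1/2$, the answer to Adams' question is decided by the number

$$E_c=\frac{2\sqrt\rho}{(1+\sqrt\rho)^2},\qquad \rho=\frac{\sup h}{\inf h}<\infty .$$

For $E\le E_c$ every solution of the averaged equation converges, for all positive definite $C$ (Theorem 3.1). For $E>E_c$, large networks have open sets of inputs for which almost no solution converges. Their attractors can approximate any smooth flow without rest points on a closed manifold, including chaotic ones (Theorem 4.1). When $\rho=1$ the formula gives $1/2$, the positivity bound for $T$ in [6, Proposition 2.1].

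Several ideas come from earlier work. The Lyapunov function of Section 3 adapts that of Miao and Hua [17], and the inequality behind it is of the kind proved by Strang [23] for symmetrized matrix products. Realizing arbitrary dynamics in a restricted class of equations goes back to Smale [22]; see [24] for constructions with slow manifolds and [3] for learning in games. Hofbauer [13] showed that mutation can turn the gradient dynamics of selection into stable cycling. In our setting the difficulty is that $h$ and $T$ are given, only a symmetric positive matrix may be chosen, and $E$ may be arbitrarily close to $E_c$.

Section 2 introduces the rule and the tools we use. Section 3 treats $E\le E_c$. Section 4, the main part of the paper, treats $E>E_c$. Section 5 interprets the results.

## 2. Background and notation

The network has $n$ inputs $\xi_i$, weights $\omega_i$, and output $V=\omega\cdot\xi$. The error matrix $T$ has $1-E$ on the diagonal, $E/2$ on the two adjacent diagonals, and zeros elsewhere. Its size is determined by the context. Throughout the paper we assume

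$$0\le E<\tfrac12,\qquad h\in C^\infty(\mathbb R),\qquad 0<h_-=\inf h\le h_+=\sup h<\infty .$$

The synaptic change is proportional to $h(\omega_i)V\big((T\xi)_i-V\omega_i/n\big)$. Averaging over the inputs, as in [6], gives

$$\omega'=H(\omega)\Big(TC\omega-\frac1n(\omega\cdot C\omega)\,\omega\Big),\qquad H(\omega)=\operatorname{diag}\big(h(\omega_i)\big).\tag{1}$$

The factor $1/n$ fixes the unit of weight, so that a typical weight is of order one. For $h\equiv1$, the vector $\omega/\sqrt n$ satisfies the equation of [6].

The eigenvalues of $T$ are $1-E+E\cos(k\pi/(n+1))$, $k=1,\dots,n$ [6, Proposition 2.1]. Hence

$$\langle u,v\rangle=u\cdot T^{-1}v$$

is an inner product, equivalent to the standard one uniformly in $n$. The matrix $TC$ is self-adjoint for it.

We call a matrix *Hurwitz* if all its eigenvalues have negative real part, and *unstable* if some eigenvalue has positive real part. An equilibrium is unstable if its Jacobian matrix is. We also write

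$$\rho=h_+/h_-,\qquad \kappa=\tfrac12\big(\rho^{1/2}+\rho^{-1/2}\big),\qquad\text{so that}\qquad E_c=\frac1{1+\kappa}.$$

**Proposition 2.1.** *Let $C$ be positive definite. Every solution of (1) is bounded for $t\ge0$. The equilibria are $0$ and the eigenvectors of $TC$ with $\langle\omega,\omega\rangle=n$.*

**Proof.** The function $\sum_i\int_0^{\omega_i}s\,h(s)^{-1}ds$ is comparable to $|\omega|^2$. Its derivative along (1) is $\omega\cdot TC\omega-(\omega\cdot C\omega)|\omega|^2/n$, which is negative for large $|\omega|$.

A nonzero equilibrium must be an eigenvector of $TC$. If $TC\omega=\lambda\omega$, then $\lambda>0$ and $\omega\cdot C\omega=\lambda\langle\omega,\omega\rangle$, which gives the normalization. $\square$

The next proposition explains the value of $E_c$.

**Proposition 2.2.** (1) *If $E\le E_c$, there is $c_n>0$ such that $u\cdot H(\omega)Tu\ge c_n|u|^2$ for all $u,\omega\in\mathbb R^n$.*

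(2) *If $E>E_c$, there exist $m$, a vector $p\in\mathbb R^m$ whose entries alternate between two numbers at which $h$ takes different values, and $w\in\mathbb R^m$ with $w_1=w_m=0$, such that $w\cdot H(p)^{-1}Tw<0$.*

**Proof.** Let $H=\operatorname{diag}(h_i)$, $u=H^{-1/2}x$ and $w=H^{1/2}x$. Then

$$u\cdot HTu=w\cdot H^{-1}Tw=(1-E)|x|^2+E\sum_i\kappa_ix_ix_{i+1},$$

where $\kappa_i=\frac12\big(\sqrt{h_i/h_{i+1}}+\sqrt{h_{i+1}/h_i}\,\big)\in[1,\kappa]$. This form is at least $\big(1-E-E\kappa\cos\frac{\pi}{n+1}\big)|x|^2$, which proves (1).

If $E>E_c$, we can alternate two values of $h$ so that every $\kappa_i$ equals a number $\kappa'>(1-E)/E>1$. On vectors with $x_1=x_m=0$, the smallest eigenvalue of the form is $1-E-E\kappa'\cos\frac{\pi}{m-1}$. It is negative for large $m$. $\square$

We now specify what it means for a system to reproduce a flow.

**Definition 2.1.** A closed invariant $C^1$ submanifold $\mathcal N$ is *normally attracting with rate $a>0$* if there are $b>a$ and $c>0$ such that, for $t\ge0$, the linearized flow at time $-t$ has norm at most $ce^{at}$ on the tangent bundle of $\mathcal N$, and the linearized flow at time $t$ induces a map of norm at most $ce^{-bt}$ on the normal bundle.

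Let $X$ be a smooth vector field on a closed manifold $\Sigma$. A field $Y$ *$\varepsilon$-realizes $X$ on $\mathcal N$, with rate $a$,* if $\mathcal N$ is such a manifold for $Y$ and the following holds. Some smooth map $\pi$ from a neighborhood of $\mathcal N$ to $\Sigma$ restricts to a diffeomorphism on $\mathcal N$, and carries $Y|_{\mathcal N}$ to a positive constant multiple of a field $\tilde X$ with $\|\tilde X-X\|_{C^1}<\varepsilon$.

We need four standard facts about invariant manifolds.

**Proposition 2.3.** (1) *A normally attracting manifold attracts a neighborhood of itself. If $Y$ $\varepsilon$-realizes $X$ on $\mathcal N$ with rate $a$, then every field sufficiently $C^1$-close to $Y$ near $\mathcal N$ does so on a nearby manifold, with a rate less than $2a$.*

(2) *Suppose $\mathcal N$ is normally attracting with rate $a$ inside a locally invariant submanifold $S$. If, along $\mathcal N$, the linearized flow on the normal bundle of $S$ decays at an exponential rate greater than $a$, then $\mathcal N$ is normally attracting with rate $a$ in the whole space.*

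(3) *Let $Y_\delta$ be a smooth family of fields. Let $S$ be a compact piece of a $d$-dimensional manifold of equilibria of $Y_0$, at each of which all but $d$ eigenvalues have negative real part. For small $\delta$, the field $Y_\delta$ has a locally invariant graph over $S$, jointly $C^3$ in the point and in $\delta$, which equals $S$ at $\delta=0$. The linearized flow on its normal bundle decays at an exponential rate independent of $\delta$.*

(4) *For a smooth vector field, the initial conditions whose solutions converge to an unstable equilibrium form a set of measure zero.*

Statement (1) is the persistence theorem of [10,12]. The same $\pi$ serves for the perturbed manifold, and the induced field $(D\pi\,Y)\circ(\pi|_{\mathcal N})^{-1}$ varies continuously in $C^1$. Statement (2) follows from the block triangular form of the flow on the normal bundle. Statement (3) is Fenichel's theorem [11]. Statement (4) follows from the center-stable manifold theorem [21, Theorem III.7], applied in countably many neighborhoods that cover the unstable equilibria.

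## 3. Error rates up to the threshold

In this range the conclusions of [6] hold globally, whatever the shape of $h$.

**Theorem 3.1.** *If $E\le E_c$, then for every $n$ and every positive definite $C$, each solution of (1) converges. For almost every initial condition, the limit is an eigenvector for the largest eigenvalue of $TC$.*

**Proof.** For $\omega\ne0$ let

$$L(\omega)=\log(\omega\cdot C\omega)-\langle\omega,\omega\rangle/n .$$

This function is analytic and its superlevel sets are compact. Equation (1) reads

$$\omega'=\tfrac12(\omega\cdot C\omega)\,H(\omega)T\,\nabla L(\omega).$$

By Proposition 2.2(1), $L$ is nondecreasing along a nonzero solution. Moreover $L'\ge c|\nabla L||\omega'|$ for some $c>0$, and $L'=0$ only when $\omega'=0$. A curve in a compact set with these properties, for an analytic $L$, has a limit, by the Łojasiewicz inequality [1, Theorem 2.2].

The origin is unstable, because its Jacobian is $h(0)TC$. Let $\omega$ be an equilibrium whose eigenvalue $\lambda$ is smaller than the largest eigenvalue $\lambda_1$, and let $S$ be the Hessian of $L$ at $\omega$. An eigenvector $v$ for $\lambda_1$ satisfies $v\cdot C\omega=0$, so

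$$v\cdot Sv=\frac2n\Big(\frac{\lambda_1}{\lambda}-1\Big)\langle v,v\rangle>0 .$$

The linearized equation is $y'=\frac12n\lambda H(\omega)TSy$. Along it,

$$(y\cdot Sy)'\ge n\lambda c_n|Sy|^2\ge c'\,y\cdot Sy$$

for some $c'>0$. The solution starting at $v$ therefore grows exponentially, so $\omega$ is unstable. Proposition 2.3(4) completes the proof. $\square$

**Remark 3.1.** For $E<E_c$ the proof applies to any symmetric error matrix whose diagonal entries are at least $1-E$ and whose off-diagonal absolute row sums are at most $E$. Indeed, the symmetric part of $H^{1/2}TH^{-1/2}$ is then strictly diagonally dominant. The next section shows that nearest-neighbor crosstalk is a worst case among these patterns.

## 4. Error rates above the threshold

Throughout this section we assume $E_c<E<1/2$. In particular $E>0$ and $h$ is not constant.

**Theorem 4.1.** *Let $E_c<E<1/2$, let $X$ be a smooth vector field without zeros on a closed manifold $\Sigma$, and let $\varepsilon>0$. There is $c>0$ such that, for every sufficiently large $n$, there is a nonempty open set of positive definite matrices $C$ for which:*

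(1) *every equilibrium of Eq. (1) is unstable, and almost every solution fails to converge;*

(2) *Eq. (1) $\varepsilon$-realizes $X$ on a normally attracting manifold of diameter at least $c\sqrt n$.*

The nonzero equilibria have length of order $\sqrt n$, so the relative size of the motion does not shrink as the network grows.

The proof has five parts. We first write the given flow in the form $\frac{d}{dt}\Gamma(y)=-y$. We then show that rows of synapses can approximate any map $\Gamma$, and use this to obtain the flow in an auxiliary system. Finally, we transfer the flow to Eq. (1) and examine the equilibria.

### 4.1. A normal form for flows without rest points

A vector field can have a periodic orbit even though its Jacobian is Hurwitz everywhere, as counterexamples to the Markus–Yamabe conjecture show [4]. We need a local version of this phenomenon for arbitrary flows without rest points.

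**Lemma 4.1.** *There exist $d$, a smooth map $\Gamma_0:\mathbb R^d\to\mathbb R^d$ and a compact set $U\subset\mathbb R^d$ such that:*

(1) *$-D\Gamma_0(y)$ is Hurwitz for $y\in U$, and $\det D\Gamma_0(0)<0$;*

(2) *the field $-D\Gamma_0(y)^{-1}y$ $\varepsilon$-realizes $X$ in the interior of $U$.*

**Proof.** Embed $\Sigma$ in some $\mathbb R^s$ and let $\pi$ be the nearest point projection onto $\Sigma$. For large $k_0$, the extension

$$\hat X(x)=X(\pi(x))-k_0(x-\pi(x))$$

has $\Sigma$ as a normally attracting manifold, with some rate $a$. It has no zeros near $\Sigma$.

For $x$ near $\Sigma$, define a linear map from $\mathbb R^s$ to the symmetric matrices by

$$S_xu=u\hat X(x)^{\mathrm t}+\hat X(x)u^{\mathrm t}.$$

It is injective because $\hat X(x)\neq0$, so it has a left inverse $S_x^+$ depending smoothly on $x$. Fix $k$ larger than $a$ and larger than $\max_\Sigma\|D\hat X\|$. On pairs $(x,Q)$ with $Q$ symmetric, put $R=Q-xx^{\mathrm t}$ and define $f=(f_1,f_2)$ by

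$$f_1=\hat X(x)-k\big(D\hat X(x)+I\big)S_x^+R,\qquad f_2=f_1x^{\mathrm t}+xf_1^{\mathrm t}-kR .$$

Along the flow of $f$ we have $R'=-kR$. By Proposition 2.3(2), the manifold $\hat\Sigma=\{(x,xx^{\mathrm t}):x\in\Sigma\}$ is normally attracting. The flow on it is that of $X$.

At a point of $\hat\Sigma$, the linear change $(u,Z)\mapsto(u,Z-ux^{\mathrm t}-xu^{\mathrm t})$ shows that $Df$ is similar to

$$\begin{bmatrix}D\hat X&-k(D\hat X+I)S_x^+\\ S_x&-kI\end{bmatrix}.$$

Let $z\ne-k$ be an eigenvalue. Its eigenvector has the form $(u,S_xu/(z+k))$ with $u\ne0$, and the first row gives

$$(z^2+kz+k)u=z\,D\hat X\,u .$$

Thus $z\ne0$, and $z+k/z+k$ is an eigenvalue of $D\hat X$. Taking real parts, we obtain $(1+k/|z|^2)\operatorname{Re}z\le\|D\hat X\|-k<0$. Hence $Df$ is Hurwitz on $\hat\Sigma$.

On $\hat\Sigma$ we have $f=(X(x),S_xx)$. The first component is nonzero and determines $S_x$, and the second component then determines $x$. So $f$ is injective on $\hat\Sigma$. Since $Df$ is invertible there, $-f$ maps a neighborhood of $\hat\Sigma$ diffeomorphically onto an open set not containing $0$.

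Let $U$ be a small closed tubular neighborhood of $-f(\hat\Sigma)$, and set $\Gamma_0=(-f)^{-1}$ near $U$. Extend $\Gamma_0$ smoothly to the whole space so that it is linear with negative determinant near $0$. On $U$ the matrix $-D\Gamma_0=(Df)^{-1}$ is Hurwitz. The substitution $q=\Gamma_0(y)$ turns $y'=-D\Gamma_0(y)^{-1}y$ into $q'=-y=f(q)$. $\square$

### 4.2. Arrays of synapses

An *array* is a pair $(p,W)$, where $p\in\mathbb R^m$ for some $m$, and $W$ is an $m\times d$ matrix whose first and last rows are zero. We denote by $w_i,v_i\in\mathbb R^d$ the rows of $W$ and of $TW$, written as column vectors. Let $\Phi$ be a primitive of $1/h$. To an array we attach the functions

$$\Gamma(y)=\sum_i\Phi(p_i+v_i\cdot y)\,w_i,\qquad G(y,z)=\sum_i\frac{w_iv_i^{\mathrm t}}{z+h(p_i+v_i\cdot y)}\quad(\operatorname{Re}z\ge0).\tag{2}$$

Note that $G(y,0)=D\Gamma(y)$. When two arrays are placed end to end, their zero rows prevent any interaction through $T$, so their maps $\Gamma$ add, and so do their matrices $G$.

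Fix a closed ball $\Omega\subset\mathbb R^d$, centered at $0$, that contains $U$ in its interior. The next proof adapts the duality and differentiation arguments of [8,15]. In contrast with those papers, we are allowed to add terms but not to subtract them.

**Lemma 4.2.** *The maps $b+\Gamma/N$, where $b\in\mathbb R^d$, $N$ is a positive integer and $\Gamma$ comes from an array, are dense in $C^2(\Omega,\mathbb R^d)$.*

**Proof.** By repetition and concatenation of arrays, the closure $\mathcal K$ of this set is a convex cone.

We first show that $\mathcal K$ contains every linear map. Replace $W$ by $tW$, subtract $\Gamma(0)$, divide by $t^2$, and let $t\to0$. The limit is the linear map with matrix $W^{\mathrm t}H(p)^{-1}TW$.

For $W=wa^{\mathrm t}$ this matrix is $\big(w\cdot H(p)^{-1}Tw\big)aa^{\mathrm t}$. The coefficient is positive if $w$ has a single nonzero entry, and it can be negative by Proposition 2.2(2). Hence $\mathcal K$ contains all symmetric matrices. If $W$ has rows $0,a,b,0$, the skew part of the matrix is

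$$\frac E4\Big(\frac1{h(p_2)}-\frac1{h(p_3)}\Big)(ab^{\mathrm t}-ba^{\mathrm t}).$$

Since $h$ is not constant and $a,b$ are arbitrary, $\mathcal K$ contains all matrices.

Now let $\nu$ be a continuous linear functional that is nonnegative on $\mathcal K$. It vanishes on affine maps. By the Hahn–Banach theorem, it suffices to prove that $\nu=0$.

Given an array $(p,W)$, let $\Gamma_s^\pm$ be the map attached to $\big(p+s(1,\dots,1),\pm W\big)$. Take a smooth compactly supported $\chi\ge0$ equal to $1$ near $0$. Then

$$\int\chi(s/r)\big(\Gamma_s^++\Gamma_s^-\big)(y)\,ds=\sum_i\psi_{i,r}(v_i\cdot y)\,w_i,$$

where

$$\psi_{i,r}(t)=\int\chi(s/r)\big[\Phi(p_i+s+t)-\Phi(p_i+s-t)\big]ds .$$

The function $\psi_{i,r}$ is odd, and two integrations by parts give

$$|\psi_{i,r}'''|\le \frac{2\|\chi''\|_{L^1}}{r\,h_-}.$$

So $\psi_{i,r}$ differs from a linear function by $O(1/r)$ in $C^2$ on bounded intervals. It follows that

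$$\int\chi(s/r)\big(\nu(\Gamma_s^+)+\nu(\Gamma_s^-)\big)ds\to0\qquad(r\to\infty).$$

Both terms in the integrand are continuous and nonnegative. Therefore $\nu(\Gamma)=0$ for every array.

Consider again the rows $0,a,b,0$. Since $E\ne0$, we can choose $b$ so that $v_2=(1-E)a+\frac E2b$ equals any given vector $tv$. Differentiating $\nu(\Gamma)=0$ once in $p_2$, and then $j$ times in $t$ at $t=0$, we get

$$(1/h)^{(j)}(p_2)\;\nu\big((v\cdot y)^ja\big)=0 .$$

The function $1/h$ is bounded and not constant, so none of its derivatives vanishes identically. Thus $\nu$ annihilates all the maps $(v\cdot y)^ja$. These span the polynomial maps, which are dense. $\square$

The zeros of $\det G(y,\cdot)$ will turn out to be eigenvalues transverse to a plane of equilibria. The next lemma removes them from the right half-plane while leaving $\Gamma$ almost unchanged.

**Lemma 4.3.** *Suppose an array has a map $\Gamma_1$ with $-D\Gamma_1$ Hurwitz on $U$. Then there are arrays with $W$ of rank $d$, and with $\Gamma-\Gamma_1$ arbitrarily close to a constant in $C^2(\Omega)$, such that $G(y,z)$ is invertible for all $y\in U$ and $\operatorname{Re}z\ge0$.*

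**Proof.** Let $p$ be the alternating vector of Proposition 2.2(2), and let $h_1,h_2$ be the two values of $h(p_i)$. The form $w\cdot H(p)^{-1}Tw$ takes both signs on vectors with zero end entries, so it vanishes at some such $w\neq0$. Normalize $w$ by $w\cdot Tw=1$. Then

$$\sum_i\frac{w_i(Tw)_i}{z+h(p_i)}=\frac{z}{(z+h_1)(z+h_2)},$$

since the numerator of the left side is affine in $z$, has leading coefficient $1$, and vanishes at $0$.

Fix $\mu>0$. For each coordinate vector $e_j$ of $\mathbb R^d$, append $\ell$ copies of the array $\big(p,\sqrt{\mu/\ell}\,we_j^{\mathrm t}\big)$ to the given one. The resulting $W$ has rank $d$. The linear Taylor term that these copies contribute to $\Gamma$ vanishes by the choice of $w$. Hence

$$\Gamma=\Gamma_1+\text{constant}+O(\ell^{-1/2})\quad\text{in }C^2(\Omega).$$

Let $G_1$ belong to the given array and put $R(y,z)=(z+h_1)(z+h_2)G_1(y,z)$. Uniformly for $y\in U$ and $\operatorname{Re}z\ge0$,

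$$(z+h_1)(z+h_2)G(y,z)=R(y,z)+\mu zI+O(\ell^{-1/2}).\tag{3}$$

The derivative $\partial_zR$ is bounded there, so $\|R(y,z)-R(y,0)\|\le c_1|z|$. Moreover $-R(y,0)=-h_1h_2D\Gamma_1(y)$ is Hurwitz. By compactness of $U$,

$$\big\|(R(y,0)+\zeta I)^{-1}\big\|\le\frac{c_2}{1+|\zeta|}\qquad(\operatorname{Re}\zeta\ge0).$$

The constants $c_1,c_2$ do not depend on $\mu$ or $\ell$. Choose $\mu>c_1c_2$, and then $\ell$ large. The right side of (3) differs from $R(y,0)+\mu zI$ by less than $(1+\mu|z|)/c_2$, so it is invertible. $\square$

### 4.3. An auxiliary system

**Proposition 4.1.** *There exist $m$, a vector $p\in\mathbb R^m$, and a positive semidefinite $m\times m$ matrix $B$ with zero first and last rows, such that:*

(1) *the eigenvalues of $TB$ lie in $[0,1)$;*

(2) *the system*

$$\eta'=H(p+\eta)(TB-I)\eta\tag{4}$$

*$\varepsilon$-realizes $X$ with a rate less than $h_-/4$;*

(3) *both matrices $J_\pm=H(\pm p)(TB-I)$ are unstable.*

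**Proof.** By Lemmas 4.1–4.3 and Proposition 2.3(1), there is an array $(p,W)$, with $W$ of rank $d$, such that:

- $-D\Gamma(y)^{-1}y$ $\varepsilon$-realizes $X$ in the interior of $U$;
- $G(y,z)$ is invertible for $y\in U$ and $\operatorname{Re}z\ge0$;
- $\det G(0,0)<0$.

The factor $N$ of Lemma 4.2 only rescales time. Let $M=W^{\mathrm t}TW$, which is positive definite, and let

$$B_\delta=W(M+\delta I)^{-1}W^{\mathrm t}.$$

The nonzero eigenvalues of $TB_\delta$ are those of $(M+\delta I)^{-1}M$. So statement (1) holds for every $\delta>0$.

At $\delta=0$, every point $\eta=TWy$ is an equilibrium of (4). Its Jacobian is $J=H(TB_0-I)$, with $H=H(p+TWy)$. Using $\det(I-PQ)=\det(I-QP)$ and $(zI+H)^{-1}H=I-z(zI+H)^{-1}$, we obtain

$$\det(zI-J)=\frac{z^d\,\det(zI+H)\,\det G(y,z)}{\det M}.\tag{5}$$

For $y\in U$, it follows that zero has multiplicity exactly $d$ and all other eigenvalues have negative real part. Proposition 2.3(3) gives a locally invariant manifold $\eta=TWy+O(\delta)$, parametrized by $y=M^{-1}W^{\mathrm t}\eta\in U$.

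To find the motion on it, let $q=\sum_i\Phi(p_i+\eta_i)w_i$. The factors $h$ cancel when $q$ is differentiated, leaving

$$q'=W^{\mathrm t}(TB_\delta-I)\eta=-\delta(M+\delta I)^{-1}My .$$

On the manifold, $q=\Gamma(y)+O(\delta)$ in $C^2$. Therefore

$$y'=\delta\big(-D\Gamma(y)^{-1}y+O(\delta)\big),$$

with the error measured in $C^1$. By Proposition 2.3(1)–(3), for all small $\delta>0$ system (4) $\varepsilon$-realizes $X$ with a rate $O(\delta)$.

It remains to arrange statement (3). Write $J_\pm(\delta)=H(\pm p)(TB_\delta-I)$. At $y=0$, the monic polynomial (5) is negative for small $z>0$, so it has a positive root. Hence $J_+(\delta)$ is unstable for all small $\delta$.

Let $z_i$ be the eigenvalues of $J_-(\delta)$. The product $\prod_{i,j}(z_i+z_j)$ is a rational function of $\delta$. It is not identically zero, because $J_-(\delta)\to-H(-p)$ as $\delta\to\infty$. We can therefore fix a small $\delta_0>0$ for which statement (2) holds, $J_+(\delta_0)$ is unstable, and $J_-(\delta_0)$ has no eigenvalue on the imaginary axis. If $J_-(\delta_0)$ is unstable, we take $B=B_{\delta_0}$.

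Otherwise $J_-(\delta_0)$ is Hurwitz. In this case we replace $p$ by $(p,-p)$ and take $B=B_\delta\oplus B_{\delta_0}$. Because of the zero rows, (4) splits into two independent systems. The second has an equilibrium at $0$ with the Hurwitz Jacobian $J_-(\delta_0)$. For small enough $\delta$, Proposition 2.3(2) gives statement (2) for the product. The two matrices in statement (3) are now $J_+(\delta)\oplus J_-(\delta_0)$ and $J_-(\delta)\oplus J_+(\delta_0)$, and both are unstable. $\square$

### 4.4. Construction of the correlation matrix

Fix $m,p,B$ as in Proposition 4.1, and let $\theta<1$ be the largest eigenvalue of $TB$. We place $k\ge1$ copies of this system among the $n$ synapses. In Sections 4.4 and 4.5, the symbol $o(1)$ refers to the limit $k/n\to0$.

Let $\iota:\mathbb R^m\to\mathbb R^n$ repeat a vector $k$ times and fill the remaining entries with zeros. Let $e$ be the vector with ones in those remaining $n-km$ entries and zeros elsewhere. Set

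$$A=\frac1kT\iota B\iota^{\mathrm t}=\frac1k\iota\,TB\,\iota^{\mathrm t},$$

where the second equality uses the zero rows of $B$. The matrix $A$ is self-adjoint for $\langle\cdot,\cdot\rangle$, has rank at most $m$, and has eigenvalues in $[0,\theta]$. It satisfies $A\iota=\iota TB$, $Ae=0$ and $e^{\mathrm t}A=0$.

The vector $Te-e$ has only three nonzero entries, so $|T^{-1}e-e|=O(1)$. For $\eta,\zeta\in\mathbb R^m$ it follows that

$$\langle e,e\rangle=n(1+o(1)),\qquad |\langle e,\iota\eta\rangle|\le O(\sqrt k)|\eta|,\qquad|\langle\iota\eta,\iota\zeta\rangle|\le O(k)|\eta||\zeta|.\tag{6}$$

We can thus choose $\sigma=1+o(1)$ so that $\omega_*=\iota p+\sigma e$ satisfies $\langle\omega_*,\omega_*\rangle=n$. Define

$$\Pi u=\frac{\langle\omega_*,u\rangle}{n}\,\omega_*,\qquad K=\Pi+(I-\Pi)A(I-\Pi),\qquad C_*=T^{-1}K .$$

The matrix $C_*$ is symmetric and positive semidefinite. The matrix $K=TC_*$ has the simple eigenvalue $1$, with eigenvector $\omega_*$, and its other eigenvalues lie in $[0,\theta]$.

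**Proposition 4.2.** *If $k/n$ is small enough, then Eq. (1) with $C=C_*$ $\varepsilon$-realizes $X$ on a manifold of diameter at least $c_0\sqrt k$, with $c_0>0$ independent of $k$ and $n$. The equilibria $\pm\omega_*$ are unstable.*

**Proof.** Let $\mathcal V=\iota(\mathbb R^m)\oplus\mathbb Re$. This is the space of vectors that are constant on each of $m+1$ classes of sites. It contains the range of $K$, so it is invariant under (1).

Write $\omega=s\omega_*+\iota\eta$ on $\mathcal V$. By (6), $\langle\omega_*,\iota\eta\rangle/n=o(1)|\eta|$. In the coordinates $(s,\eta)$, the map $K$ therefore tends to $(s,\eta)\mapsto(s,TB\eta)$, and the quadratic form $\lambda(\omega)=\omega\cdot C_*\omega/n$ tends to $s^2$. Hence (1), restricted to $\mathcal V$, converges in $C^1$ on compact subsets of $\mathbb R^{m+1}$ to

$$\begin{aligned}s'&=h(s)(s-s^3),\\(sp+\eta)'&=H(sp+\eta)\big[(s-s^3)p+(TB-s^2I)\eta\big].\end{aligned}\tag{7}$$

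The hyperplane $s=1$ is invariant under (7) and attracts at the rate $2h(1)$. On it, (7) is system (4). By Proposition 2.3(1) and (2), for small $k/n$ the restriction of (1) to $\mathcal V$ $\varepsilon$-realizes $X$ on a manifold $\mathcal N$, with a rate less than $h_-/2$. In the coordinates $(s,\eta)$, the manifold $\mathcal N$ tends to a fixed manifold of positive diameter in $\{s=1\}$. Since $\iota$ multiplies lengths by $\sqrt k$, the bound on the diameter follows.

Next let $i,j$ be sites in the same class. Then $(K\omega)_i=(K\omega)_j$ for every $\omega\in\mathbb R^n$, and so

$$\big(\Phi(\omega_i)-\Phi(\omega_j)\big)'=-\lambda(\omega)(\omega_i-\omega_j).$$

Such differences provide coordinates transverse to $\mathcal V$. Along $\mathcal N$, their linearizations decay at the rate $\lambda(\omega)h(\omega_i)\ge(1-o(1))h_-$. Proposition 2.3(2) shows that $\mathcal N$ is normally attracting in $\mathbb R^n$.

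Finally, $\pm\omega_*$ have coordinates $(\pm1,0)$. The Jacobian of (7) at these points is block triangular and has $J_\pm$ as a diagonal block. So $\pm\omega_*$ are unstable when $k/n$ is small. $\square$

### 4.5. Stability study

Above the threshold, a saddle of $L$ is not automatically unstable, so the remaining equilibria need a separate argument. Let $\mathcal Z$ consist of $0$ and all eigenvectors of $K$ with $\langle\omega,\omega\rangle=n$, including those in the kernel. It is a compact set of equilibria of (1) for $C=C_*$.

**Proposition 4.3.** *If $k/n$ is small enough, every point of $\mathcal Z$ is unstable.*

**Proof.** The origin has Jacobian $h(0)K$, and $\pm\omega_*$ were treated above. Any other $\omega\in\mathcal Z$ satisfies $\langle\omega,\omega_*\rangle=0$ and $K\omega=\lambda\omega$ with $0\le\lambda\le\theta$. Put $H=H(\omega)$ and $\Pi_\omega u=\langle\omega,u\rangle\omega/n$. The Jacobian at $\omega$ is

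$$J=H(K-\lambda I-2\lambda\Pi_\omega)=-\lambda H+HF,\qquad F=K(I-2\Pi_\omega).$$

The matrix $F$ has rank at most $m+1$ and uniformly bounded norm. In the half-plane $\operatorname{Re}z>0$, the eigenvalues of $J$ are the zeros of

$$\Delta(z)=\det\big(I-D(z)F\big),\qquad D(z)=(zI+\lambda H)^{-1}H .$$

Since $\|D(z)\|\le h_+/|z|$, there is a constant $c_3$, independent of $k,n,\omega$, such that

$$|\Delta(z)-1|\le(1+c_3/|z|)^{m+1}-1 .\tag{8}$$

Let $\hat e=e/|e|$. Both $\omega_*/\sqrt n$ and $T^{-1}\omega_*/\sqrt n$ equal $\hat e+o(1)$, so $\Pi=\hat e\hat e^{\mathrm t}+o(1)$ in operator norm. Using $\Pi\Pi_\omega=0$, $A\hat e=0$ and $\hat e^{\mathrm t}A=0$, we get

$$F=F_0+o(1),\qquad F_0=\hat e\hat e^{\mathrm t}+A(I-2\Pi_\omega).$$

The last $n-km$ rows of $A$ vanish. Thus $I-D(z)F_0$ is block triangular, and its last diagonal block has determinant

$$1-\frac1{n-km}\sum_{i>km}\frac{h(\omega_i)}{z+\lambda h(\omega_i)} .$$

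This is nonpositive at $z=(1-\lambda)h_-$ and nonnegative at $z=(1-\lambda)h_+$. So it vanishes at some $z_0\in[(1-\theta)h_-,h_+]$.

The determinants of $I-D(z_0)F$ and $I-D(z_0)F_0$ can both be computed on the sum of the ranges of $D(z_0)F$ and $D(z_0)F_0$. This space has dimension at most $2m+2$. Consequently $\Delta(z_0)=o(1)$, uniformly in $\omega$.

Suppose that, along a sequence with $k/n\to0$, there were equilibria whose functions $\Delta$ had no zeros in $\operatorname{Re}z>0$. By (8) and Montel's theorem, a subsequence converges locally uniformly in that half-plane. The limit tends to $1$ as $z\to+\infty$, and it vanishes at a limit point of the numbers $z_0$. This contradicts Hurwitz's theorem. $\square$

**Proof of Theorem 4.1.** Fix $\beta>0$ so small that Propositions 4.2 and 4.3 hold whenever $k/n\le\beta$. For large $n$, take $k=\lfloor\beta n\rfloor$.

By Proposition 2.1, as a positive definite $C$ tends to $C_*$, the equilibria of (1) accumulate only on $\mathcal Z$. Eigenvalues depend continuously on the matrix, so all equilibria are unstable when $C$ is close enough to $C_*$. Proposition 2.3(4) then gives statement (1). Propositions 4.2 and 2.3(1) give statement (2), with $c=c_0\sqrt\beta/2$.

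Since $C_*$ is positive semidefinite, the positive definite matrices in any open neighborhood of $C_*$ form a nonempty open set. $\square$

**Corollary 4.1.** *If $E_c<E<1/2$, then for all large $n$ there is a nonempty open set of positive definite $C$ for which Eq. (1) has no stable equilibrium, and has a transitive attractor with dense periodic orbits and positive topological entropy.*

**Proof.** Let $X$ generate the suspension of a hyperbolic automorphism of the two-dimensional torus. This flow has the stated properties and is structurally stable [14]. Apply Theorem 4.1 with $\varepsilon$ small. $\square$

The same threshold governs supervised learning. Suppose the neuron is trained by the least mean squares rule to reproduce $p\cdot\xi$, with updates proportional to $h(\omega_i)(p\cdot\xi-V)(T\xi)_i$. The averaged equation is

$$\omega'=H(\omega)\,TC\,(p-\omega).\tag{9}$$

**Corollary 4.2.** *If $E\le E_c$, every solution of (9) converges to $p$, for every positive definite $C$. If $E_c<E<1/2$, then for any $X$ and $\varepsilon$ as in Theorem 4.1 there are a network size, a vector $p$ and a positive definite $C$ for which $p$ is unstable and (9) $\varepsilon$-realizes $X$.*

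**Proof.** In the first case, $(\omega-p)\cdot C(\omega-p)$ decays exponentially by Proposition 2.2(1). In the second, take $C=T^{-1}-B$, which is positive definite by Proposition 4.1(1). With $\eta=\omega-p$, Eq. (9) becomes system (4). $\square$

## 5. Conclusions

For $E<1/2$, neither crosstalk alone nor a weight-dependent learning rate alone prevents the averaged Oja rule from converging. When both are present, convergence holds for all network sizes and all positive definite inputs exactly when $E\le2\sqrt\rho/(1+\sqrt\rho)^2$. The shape of $h$ enters only through the ratio $\rho$. The tolerable error rate is $3/8$ for $\rho=9$, about $0.165$ for $\rho=100$, and asymptotic to $2/\sqrt\rho$ for large $\rho$.

This error catastrophe cannot be detected by solving the equilibrium equation, whose solutions are the same for every $h$. It comes from the loss of the Lyapunov function. As soon as that function is lost, every flow without rest points on a closed manifold can be approximated on an attractor.

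The threshold is a worst case over inputs, and the attractors we construct are not claimed to attract all initial weights. We have not estimated the network size they require, and we have treated only the averaged equations. It remains open where the threshold lies for specific families of sensory inputs.
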